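Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# THE NUMBER OF CYCLES OF THE METHOD OF DIFFERENTIAL RENTS ON RECTANGULAR TABLES

**Statement of the problem.** Consider a transportation problem with supplies $M_i>0$, demands $A_k>0$ and prices $a_{ik}\ge0$, where
$$\sum M_i=\sum A_k\qquad(i=1,\dots,m;\ k=1,\dots,n;\ m\ge2).$$
Brudno ([1], Theorem 7) proved that Lurie's method of differential rents finds an optimal plan in a number of cycles bounded in terms of $m$ and $n$. Let $k(m,n)$ be the least such bound, that is, the maximum over all data and all choices among ties that the method permits. The problem is to determine $k(m,n)$.

We prove an explicit upper bound, valid for all data and all choices, which implies
$$k(m,n)\le mn\binom{m+n-3}{m-2}^{1/2}.$$
The explicit bound is asymptotically exact for every fixed odd number of suppliers:
$$k(2h+1,n)\sim 2n^h/h!\qquad(n\to\infty).$$
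For fixed even $m$ and large $n$ it is exact up to a factor $O(m^5)$. If $m$ is even, $m\to\infty$ and $n/m\to\infty$, then $k(m,n)^{2/m}\sim en/m$. The runs giving these lower bounds have equal prices and use the freedom of choice among ties. A separate construction, with a smaller constant, shows that no rule for resolving ties lowers the exponent $\lfloor m/2\rfloor$ of $n$.

The argument of [1] gives a bound of order $m2^{m+n}$. Zadeh [2] showed that primal-dual methods can take exponentially many steps; see also [3]. A dual transportation polyhedron has at most $\binom{m+n-2}{m-1}$ vertices [4], and our bound is roughly the square root of this number. Other algorithms solve the problem in strongly polynomial time [5, 6]. The subject here is the complexity of Lurie's method itself, and no faster solver is claimed.

**Notation.** Rows (suppliers) and columns (consumers) are called *lines*. A system of circles is a set of cells meeting every column; we regard it as a bipartite graph on the lines. As in [1], a row is *deficient* if increasing its supply increases the maximum total delivery through the circles, and *surplus* otherwise. We call a column deficient if all its circles lie in deficient rows, and surplus otherwise. Being surplus or deficient is the *character* of a line.

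The method starts from a system $s^1$ containing one cheapest cell of each column. Cycle $p$ is the last if the whole product can be delivered through $s^p$. Otherwise:

1°. The circles lying in a deficient row and a surplus column are removed. Call the remaining system $f^p$.

2°. The prices in the deficient rows are raised by the least $\Delta^p\ge0$ for which some cell in a surplus row and a deficient column is cheapest in its column.

3°. Any one such cell is added to $f^p$, giving $s^{p+1}$.

We define $f^p$ by 1° in the last cycle too. Every circle of $f^p$ joins two lines of the same character.

For a set $I$ of rows, let $K(I)$ be the set of columns whose circles all lie in $I$, and put
$$E(I)=\sum_{k\in K(I)}A_k-\sum_{i\in I}M_i .$$
By the max-flow min-cut theorem, the maximum delivery is $\sum A_k-\max E$. Hence a row is deficient exactly when it belongs to every maximizer of $E$. Since $E$ is supermodular, the deficient rows form its least maximizer. The method stops exactly when this set is empty.

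**Definition 1 (anchored forest).** A forest $f$ of circles is *anchored* if there are deliveries $x_{ik}$, positive on $f$ and zero elsewhere, such that every demand is met exactly and every tree contains exactly one row with nonzero remainder $\mu_i=M_i-\sum_kx_{ik}$. This row is the *anchor* of the tree. A tree and its lines are called positive or negative according to the sign of that remainder. An isolated row counts as a tree.

**Lemma 1.** *Let $s$ contain an anchored forest $f$, and let every circle of $s\setminus f$ lie in a negative row and a positive column. Then the negative rows form the only maximizer $D$ of $E$, and $K(D)$ is the set of negative columns. The equality $\sum M_i=\sum A_k$ is not needed.*

*Proof.* The columns of $K(I)$ are served only by rows of $I$. Therefore
$$E(I)\le-\sum_{i\in I}\mu_i\le\sum_{\mu_i<0}|\mu_i| .$$
Equality in the first place requires that $I$ contain all the rows of any tree it meets. Equality in the second requires that $I$ contain all the negative anchors and no positive one. The set $D$ of negative rows gives equality in both places, because $K(D)$ consists precisely of the negative columns. ∎

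Fix a run of the method. To handle degeneracy we use, in the analysis only, a standard perturbation (compare [7]): replace every $M_i$ by $M_i+\varepsilon$. For all small $\varepsilon>0$, the least maximizer of $E$ becomes its only maximizer, whatever the system of circles. Moreover, no nonempty set of lines has equal total supply and total demand.

**Lemma 2.** *With the perturbed supplies every $f^p$ is anchored, and its negative lines are the deficient lines of cycle $p$. Every anchor of $f^{p+1}$ is an anchor of $f^p$ with the same sign. No two cycles have the same set of deficient lines.*

*Proof.* The system $s^1$ is an anchored forest of stars, so Lemma 1 gives the assertion for $p=1$.

The new circle of $s^{p+1}$ joins a row of a positive tree of $f^p$ to a column of a negative tree. Follow the resulting path from the positive anchor to the negative one. Add $\delta$ to the deliveries on circles traversed from a row to a column, and subtract $\delta$ on the other circles of the path. Increase $\delta$ from zero until a decreasing delivery or one of the two remainders vanishes. Only one of these quantities vanishes, since otherwise the part of the tree between two consecutive vanishing ones would have equal supply and demand.

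If a remainder vanishes, $s^{p+1}$ is itself anchored. If the delivery on $(i,k)$ vanishes, deleting this circle leaves $k$ with the positive anchor and $i$ with the negative one. In both cases Lemma 1 identifies the characters and shows that the anchored forest obtained is $f^{p+1}$.

The demand of the deficient lines minus their supply equals $\sum_{\mu_i<0}|\mu_i|$. This has decreased by $\delta>0$, which proves the last assertion. ∎

Thus an anchor of $f^p$ has had the same character in cycles $1,\dots,p$. A negative anchor has at least one circle, and it has never received a new one. That circle therefore belongs to all of $f^1,\dots,f^p$. Consequently:

(∗) *Every positive tree of $f^p$ contains a row that is surplus in cycles $1,\dots,p$. Every negative tree contains a row and a column that are deficient in cycles $1,\dots,p$.*

The next lemma plays the part of the monotonicity of distances in the successive shortest path method ([8], Lemma 6), but makes no use of prices.

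**Lemma 3.** *Let $p'\le p\le p''$, and let all lines of a set $X$ be surplus in the cycles $[p',p'']$. If in cycle $p$ some line outside $X$ is surplus, then outside $X$ there is either a row surplus throughout $[p',p]$ or a column surplus throughout $[p,p'']$. The same holds for deficient lines, with rows and columns interchanged.*

*Proof.* Take the tree of $f^p$ containing the given line. If it misses $X$, apply (∗). Otherwise it has a circle $(i,k)$ with exactly one end in $X$.

Let $X$ be surplus. If $k\in X$, the circle belongs to $f^{p'},\dots,f^p$, because surplus columns receive no new circles. If $i\in X$, it belongs to $f^p,\dots,f^{p''}$, because surplus rows lose no circles. In either case its other end is the required line.

For deficient $X$ argue in the same way: deficient rows receive no new circles, and deficient columns lose none. ∎

Put
$$F(a,b)=\sum_{i=0}^{a}\sum_{j=0}^{b}\min\left\{\binom{i+j}{i},\ \binom{a+b-i-j}{a-i}\right\}.$$

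**Theorem 1.** $k(m,n)\le1+F(m-2,n-1)$.

*Proof.* Let $X$ be surplus throughout an interval $P$ of cycles. We claim that in at most $\binom{i+j}{i}$ cycles of $P$ the surplus lines outside $X$ consist of exactly $i$ rows and $j$ columns.

For $i=j=0$ this follows from Lemma 2. Otherwise, choose outside $X$ a row $\rho$ that is surplus on the longest initial segment $P'$ of $P$, and a column $\gamma$ that is surplus on the longest final segment $P''$. Either segment may be empty. By Lemma 3, each cycle being counted lies in $P'$ or $P''$. Induction on $i+j$, applied to $(P',X\cup\{\rho\})$ and $(P'',X\cup\{\gamma\})$, bounds their number by
$$\binom{i+j-1}{i-1}+\binom{i+j-1}{i}=\binom{i+j}{i}.$$
The same claim holds for deficient lines.

Suppose the run has more than one cycle. In its last cycle but one there is a negative tree. There is also a positive tree, since the remainders sum to $m\varepsilon$. By (∗), some row $S$ is surplus, and some row $T$ and column $Z$ are deficient, in all cycles before the last.

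Of the other $a=m-2$ rows and $b=n-1$ columns, let $i$ rows and $j$ columns be surplus in such a cycle. Then $a-i$ rows and $b-j$ columns are deficient. Apply the claim to $X=\{S\}$ and to $X=\{T,Z\}$, take the smaller bound, and sum over $i,j$. ∎

Counting from the smaller side recalls Seidel's proof of the asymptotic upper bound theorem for polytopes [9]. We now turn to lower bounds.

**Definition 2 (plays).** Take $a$ rows and $b$ columns with positive supplies and demands, and two *poles* $\sigma,\theta$. Hang each row on a column or a pole, and each column on a row or a pole, so as to obtain two trees rooted at the poles. We call these trees the two *sides*. A line *holds* the lines that hang directly on it. The *margin* of a line is its supply or demand minus the margins of the lines it holds. The arrangement is a *position* if all margins are positive.

A *move* takes a position to a position in one of two ways. Either a row of the $\sigma$-side is rehung on the $\theta$-side, or a column of the $\theta$-side is rehung on the $\sigma$-side. The descendants of the line travel with it.

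A *play* is a sequence of moves that starts with all rows on $\sigma$ and all columns on $\theta$, and ends with all rows on $\theta$ and all columns on $\sigma$. Let $\ell(a,b)$ be the greatest length of a play, over all supplies and demands.

The function $\ell$ is symmetric and nondecreasing in each argument, and $\ell(0,b)=b$. A sequence of moves read backwards, with the poles interchanged, is again a sequence of moves. A row never arrives on $\sigma$ or leaves $\theta$, and a column never arrives on $\theta$ or leaves $\sigma$.

**Lemma 4.** $k(a+2,b+1)\ge\ell(a,b)+2$.

*Proof.* Let $M$ and $A$ be the total supply and demand in a play. Add rows $S,T$ with supplies $A+1$ and $1$, and a column $Z$ with demand $M+2$. Let all prices be zero.

Given a position, join each line to its parent by a circle whose delivery is the margin of the line. Here a column on $\sigma$ is joined to $S$, a column on $\theta$ to $T$, and a row on $\theta$ to $Z$. A row on $\sigma$ keeps its margin as a remainder. Add the circle $(T,Z)$ to meet the rest of the demand of $Z$, which is at least $2$. This forest is anchored, and its negative lines are $T$, $Z$ and the $\theta$-side.

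The initial position gives a permitted system $s^1$. Each move adds a circle in a surplus row and a deficient column, as 3° permits. The circle that the move gives up, if any, then lies in a negative row and a positive column. By Lemma 1, step 1° removes exactly that circle. So each position gives a cycle. None of these is the last, since $T$ is deficient. ∎

Nested counters such as those of [2, 3] assign each line to one level of the recursion. To reach the constant of Theorem 1, we let the same columns serve at different levels at different times. Auxiliary columns will adjust the free supply of each row to its current level.

**Definition 3 (classes and holes).** Fix integers $d_0\ge2$ and $g,H\ge1$. Choose $w_1,B_1,w_2,B_2,\dots$ successively so that
$$w_v>1+d_0(1+B_1+\dots+B_{v-1}),\qquad B_v>g(w_1+\dots+w_v).\tag{1}$$
We use the following lines:

- $d_0$ *working rows*, each with supply $1+B_1+\dots+B_H$;
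- for each *class* $v\le H$, $g$ *main* columns with demand $w_v$ and $d_0-1$ *ballast* columns with demand $B_v$;
- some main columns of class $H+1$, with demand $w_{H+1}$;
- the *passengers*, which are the lines of a given play of length $\ell'$, scaled so that their supplies and demands total less than $1$. There may be no passengers, and then $\ell'=0$.

A working row has the *hole* $v\le H$ if it holds no ballast of class $v$. An arrangement is *regular* if:

(a) ballast columns hold nothing, and no row holds two of the same class;

(b) a working row holding a main column of class $v$ has a hole $\ge v$;

(c) a working row hanging on a main column of class $v$ has only holes $<v$;

(d) passengers hold only passengers and have positive margins.

*Every regular arrangement is a position.* Indeed, proceed upwards from the leaves. The margin of a working row is $1+\sum_{\text{holes}}B_v$ minus the margins of its main and passenger columns. This is positive by (b) and (1). By (c), the rows on a main column of class $v$ have total margin at most $1+d_0(1+B_1+\dots+B_{v-1})$, which is less than $w_v$.

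A row of the $\sigma$-side *passes* its hole $v$ to a row of the $\theta$-side by taking the latter's ballast of class $v$. This is one move.

**Definition 4 (unloading).** Let $2\le d\le d_0$, $1\le u\le H$ and $z\ge0$. An *unloading of type* $(d,u,z)$ is a sequence of moves through regular positions on the following lines:

- $d$ working rows with their ballast, which moves only among these rows;
- the passenger rows;
- the *load*, consisting of the main columns of classes $1,\dots,u$ and the passenger columns;
- $z$ *tickets*, which are main columns of any classes $>u$.

At the start all rows hang on $\sigma$ and the tickets on $\theta$. One working row, the *carrier*, holds the load and has the hole $u$. A second has the holes $1,\dots,u-1$, and there are no other holes. At the end all rows hang on $\theta$, the load and the tickets hang on $\sigma$, and one row has all the holes $1,\dots,u$.

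A *loading* is an unloading read backwards with the poles interchanged. In both, each hole $1,\dots,u$ belongs at all times to exactly one of the $d$ rows, and these rows have no other holes.

Define
$$N_2(u,z)=z\bigl(g(u-1)+\ell'\bigr),\qquad N_d(u,z)=\max\sum_{j=1}^{q}N_{d-1}\bigl(u_j,\ g(u_{j-1}-u_j)\bigr)\quad(d\ge3),\tag{2}$$
where the maximum is over $0\le q\le z$ and integers $u=u_0>u_1>\dots>u_q\ge1$. These numbers are nondecreasing in $z$.

**Lemma 5.** *There is an unloading, and hence a loading, of type $(d,u,z)$ with at least $N_d(u,z)$ moves.*

*Proof.* Use induction on $d$. For $d=2$ put $q=z$; for $d\ge3$ take $q$ and the $u_j$ attaining (2). Choose tickets $\gamma_1,\dots,\gamma_q$ and write $\gamma_0=\sigma$, $\gamma_{q+1}=\theta$. First move the carrier $\rho_0$ to $\gamma_1$.

There follow $q$ rounds. Before round $j$, a row $\rho_{j-1}$ hangs on $\gamma_j$, on the $\theta$-side, and holds what remains of the load. All other rows hang on $\gamma_{j-1}$, on the $\sigma$-side, and hold at most ballast.

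*The case $d=2$.* Before the first round, move the main columns of class $u$ to $\sigma$. Either working row can now hold the remaining load without violating (b). In round $j$ let $\rho_j$ be the other working row.

1. Move the $g(u-1)$ main columns one at a time from $\rho_{j-1}$ to $\rho_j$.
2. Perform the passenger play. Its columns start on $\rho_{j-1}$ and end on $\rho_j$; its rows start on $\gamma_{j-1}$ and end on $\gamma_j$.
3. Move $\rho_j$ to $\gamma_{j+1}$, and then $\gamma_j$ to $\sigma$.

*The case $d\ge3$.* We maintain three further conditions before round $j$. The main columns on $\rho_{j-1}$ are those of classes $\le u_{j-1}$; this row has the hole $u_{j-1}$; and one other row has all the holes $<u_{j-1}$. The round is as follows.

1. The other working rows pass to $\rho_{j-1}$ all their holes $>u_j$.
2. With the passengers, they perform a loading of type $(d-1,\,u_j,\,g(u_{j-1}-u_j))$. Its tickets are the main columns of classes $u_j+1,\dots,u_{j-1}$. Its load and tickets start on $\rho_{j-1}$ instead of $\theta$, and its rows start on $\gamma_{j-1}$ instead of $\sigma$. A row due to arrive on $\theta$ is hung on $\gamma_j$, except that the final carrier, which we call $\rho_j$, is hung on $\gamma_{j+1}$.
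3. Move $\gamma_j$ to $\sigma$.

Step 1 produces the holes required at the start of the loading. The substitutions in step 2 leave every line on its proper side. After step 3 the conditions for round $j+1$ hold.

In both cases, after the last round $\rho_q$ hangs on $\theta$. Move the remaining load to $\sigma$, pass all holes to $\rho_q$, move the other rows to $\theta$, and move the unused tickets to $\sigma$.

It remains to check regularity. Conditions (a) and (d) are clear. Within an inner loading, (b) and (c) hold by induction. Condition (c) holds at each ticket $\gamma_j$, since its class exceeds $u$. Condition (b) holds at $\rho_{j-1}$, which loses no hole during round $j$. Finally, a row that passes a hole in the steps listed above holds no main column. ∎

**Lemma 6.** *If the passenger play has $a$ rows and $b$ columns, then for $d=d_0$ and every $z\ge0$,*
$$\ell\bigl(a+d,\ b+2z+1+(g+d-1)H\bigr)\ge2N_d(H,z).$$

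*Proof.* Take $2z+1$ main columns of class $H+1$. From the initial position, let $d-1$ working rows each take one ballast column of every class. Perform a loading of type $(d,H,z)$, but hang the rows due to arrive on $\theta$ on one further column of class $H+1$. Move this column to $\sigma$. The rows can now perform an unloading with the remaining $z$ tickets. Finally, move the ballast to $\sigma$. ∎

**Theorem 2.** *For fixed $h\ge2$ and $b\to\infty$, we have $\ell(2h-1,b)\ge(2-o(1))\,b^h/h!$.*

*Proof.* Take no passengers and fix $g$. Consider two assertions.

$(\mathrm A_h)$ For every $\delta>0$ there is $\eta>0$ such that $N_{2h}(u,z)\ge(1-\delta)z(gu)^h/h!$ for all large $u$ and all $z\le\eta u$.

$(\mathrm B_h)$ For every $\delta>0$ there is $z$ such that $N_{2h-1}(u,z)\ge(1-\delta)(gu)^h/h!$ for all large $u$.

Assertion $(\mathrm A_1)$ follows from (2).

*$(\mathrm A_h)$ implies $(\mathrm B_{h+1})$.* Given $\delta<1$ and the corresponding $\eta$, take $z>\max\{1/\delta,\,2g/(\eta\delta)\}$. In (2) put $u_j=\lceil u(1-j/z)\rceil$ for $j\le q=\lfloor(1-\delta)z\rfloor$. For large $u$ we have $u_j\ge\delta u$ and $g(u_{j-1}-u_j)\le2gu/z\le\eta u_j$. Hence
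$$\liminf_{u\to\infty}\frac{N_{2h+1}(u,z)}{(gu)^{h+1}}\ge\frac{1-\delta}{h!}\sum_{j=1}^{q}\frac1z\Bigl(1-\frac jz\Bigr)^h .$$
The right side tends to $1/(h+1)!$ as $\delta\to0$.

*$(\mathrm B_h)$ implies $(\mathrm A_h)$.* Given $\delta<1$, let $z_0$ be the number provided by $(\mathrm B_h)$. For $z\le\delta u/z_0$ put $u_j=u-jz_0$, $j\le z$. Then (2) gives $N_{2h}(u,z)\ge(1-\delta)^{h+1}z(gu)^h/h!$ for large $u$.

Thus $(\mathrm B_h)$ holds for all $h\ge2$. Apply Lemma 6 with $d=2h-1$ and $H=\lfloor(b-2z-1)/(g+d-1)\rfloor$. We obtain
$$\liminf_{b\to\infty}\frac{\ell(2h-1,b)}{b^h}\ge\frac{2(1-\delta)}{h!}\Bigl(\frac g{g+d-1}\Bigr)^h .$$
Let $\delta\to0$ and $g\to\infty$. ∎

**Theorem 3.** *There is an absolute constant $0<c<1$ such that, for all $r\ge1$, all $\beta\ge\beta_0(r)$ and all $a,b\ge0$,*
$$\ell(a+2r,\ b+\beta)\ge c\,r^{-5}\Bigl(\frac{e\beta}{2r}\Bigr)^r\ell(a,b).$$

*Proof.* Take a passenger play of length $\ell'=\ell(a,b)$. For an integer $\lambda$, large in terms of $r$, put
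$$g=2r^2,\quad Y=4r^3,\quad L=g\lambda,\quad H=(2r+7)\lambda,\quad z_1=g\lceil\lambda/Y\rceil .$$
Expand $N_{2r}(H,z_1)$ by (2) according to the following rule. In a term with $d\ge3$ and $z$ tickets, label the successive summands $i=z,z-1,\dots,1$. Give the summand labelled $i$ the drop $u_{j-1}-u_j=\lceil\lambda/i\rceil$, and continue as long as $u_j\ge1$. A term $N_2(u,z)$ contributes at least $\ell'$ for each label $1,\dots,z$.

It follows that $N_{2r}(H,z_1)\ge\nu\ell'$, where $\nu$ is the number of integer sequences $i_1,\dots,i_{2r-1}$ such that, with $i_0=Y$,
$$1\le i_j\le z_j:=g\lceil\lambda/i_{j-1}\rceil,\qquad\sum_{j=1}^{2r-2}\ \sum_{i=i_j}^{z_j}\lceil\lambda/i\rceil<H.\tag{3}$$

We bound $\nu$ from below by a volume. For real $t_1,\dots,t_{2r-1}\ge0$ write
$$P_l=t_1+t_3+\dots+t_{2l-1},\qquad Q_l=t_2+t_4+\dots+t_{2l}.$$
Let $\Omega$ be the region where $P_r\le r$ and $Q_l\le P_l$ for all $l<r$. For $t\in\Omega$ put $y_0=Y$ and $y_j=Le^{-t_j}/y_{j-1}$. Then
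$$y_{2l}=Ye^{P_l-Q_l},\qquad y_{2l+1}=(L/Y)e^{Q_l-P_{l+1}}.$$
So all $y_j$ lie in $[Y,L/Y]$ once $L\ge Y^2e^r$.

We claim that the integers $i_j=\lfloor y_j\rfloor$ satisfy (3). First, $i_j\le L/y_{j-1}\le z_j$. Next, $y_j/i_j\le1+1/(2r)$ and $L/y_{j-1}\ge Y=2rg$, so
$$z_j\le\frac L{i_{j-1}}+g\le\Bigl(1+\frac1r\Bigr)\frac L{y_{j-1}}\le\frac\lambda r .$$
In particular $\ln(z_j/i_j)\le t_j+3/(2r)$, and therefore
$$\sum_{i=i_j}^{z_j}\lceil\lambda/i\rceil\le\lambda\Bigl(\frac1{i_j}+\ln\frac{z_j}{i_j}\Bigr)+z_j\le\lambda\Bigl(t_j+\frac3r\Bigr).$$
Since $\sum t_j\le2r$, the double sum in (3) is at most $(2r+6)\lambda<H$. This proves the claim.

Each integer sequence arises from a set of points $y$ of volume at most one. The map $t\mapsto y$ is injective, and its Jacobian has absolute value
$$y_1\cdots y_{2r-1}=L^re^{-P_r}/Y\ge L^re^{-r}/Y .$$
Hence $\nu\ge L^re^{-r}\operatorname{vol}(\Omega)/Y$.

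The change from $t$ to $(P_1,\dots,P_r,Q_1,\dots,Q_{r-1})$ preserves volume. Each order of interleaving these two increasing sequences in $[0,r]$ has volume $r^{2r-1}/(2r-1)!$. The number of orders with $P_r$ last and each $Q_l$ before $P_l$ is the Catalan number $(2r-2)!/(r!\,(r-1)!)$. Using $r!\le r^{r+1/2}e^{1-r}$, we get
$$\operatorname{vol}\Omega\ge\frac{r^{2r}}{(2r-1)(r!)^2}\ge\frac{e^{2r-2}}{2r^2},\qquad\nu\ge\frac{(eL)^r}{60\,r^5}.$$

For large $\lambda$, Lemma 6 uses $2z_1+1+(g+2r-1)H\le(2r+17)L$ additional columns. Given a large $\beta$, choose $\lambda$ so that $\beta/(2r+18)\le L\le\beta/(2r+17)$. Then $L^r\ge e^{-9}(\beta/2r)^r$, and the theorem follows. ∎

The next result holds however ties are resolved. Its proof is a version of the counter of [2, 3] with many passes at each level.

**Theorem 4.** *Let $n\ge3m$, $q=\lfloor(n-m)/(2m)\rfloor$ and $h=\lfloor m/2\rfloor$. There is an $m\times n$ table on which every run has more than $q^h$ cycles.*

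*Proof.* For a table and a vector of rents $r$, put
$$G(r)=\sum_kA_k\min_i(a_{ik}+r_i)-\sum_iM_ir_i,\qquad\Psi(\tau)=\max_{r\in[0,\tau]^m}G(r).$$
We first show that every breakpoint of $\Psi$ in $(0,\infty)$ is one of the numbers $\tau_p=\Delta^1+\dots+\Delta^p$ of any given run.

Use the perturbed supplies and the deliveries $x$ of $f^p$. For $r\in[0,\tau]^m$,
$$G(r)\le\sum a_{ik}x_{ik}-\sum\mu_ir_i\le\sum a_{ik}x_{ik}+\tau\sum_{\mu_i<0}|\mu_i| .$$
For $\tau_{p-1}\le\tau\le\tau_p$, take as $r$ the accumulated price increases, with step 2° of cycle $p$ stopped at the amount $\tau-\tau_{p-1}$. The circles of $f^p$ then lie on column minima. By Lemma 2, positive anchors have rent $0$ and negative anchors have rent $\tau$. So equality holds throughout, and $\Psi$ is linear on $[\tau_{p-1},\tau_p]$. In the last cycle there are no negative anchors, so $\Psi$ is constant from then on. These properties survive as $\varepsilon\to0$.

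It remains to construct $q^h$ breakpoints. For the moment allow infinite prices and supplies of either sign. We keep $\sum M_i=\sum A_k$, so $G$ is unchanged when a constant is added to all rents. For $l=1,\dots,h$ we construct such a function $G_l$, with $2l$ rows and at most $4ql$ columns, two distinguished rents $r',r''$, and a number $R$, with the following properties:

- for $\tau\in[0,R]$, the maximum $\varphi(\tau)$ of $G_l$ subject to $r'=0$, $r''=\tau$ is attained with all rents in $[0,\tau]$;
- $\varphi$ has at least $q^l$ breakpoints in $(0,R)$.

Start with $G_1=\sum_{k=1}^q\min(r'',r'+k)-qr'$ and $R=q+1$.

Suppose $G_l$ is given, and rename its distinguished rents $y,z$. By linear programming duality, $\varphi$ is finite, concave and piecewise linear on the whole line. Let $C>0$ bound the absolute values of its slopes. Put
$$\psi(x)=-4C\sum_{j=0}^{q-1}\max(x-jR,0),$$
$$G_{l+1}=G_l+\psi(y-r')+\psi(r''-y)+\psi(z-r')+\psi(r''-z)+2C(z-y).$$
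Since $-\max(r_1-r_2-jR,0)=\min(r_1,r_2+jR)-r_1$, this adds two rows and $4q$ columns.

Starting from $y=z=0$, raise $z$ and $y$ alternately by $R$, for $q$ passes in all. Put $r'=0$ and $r''=\tau=y+z$. During a pass, $y$ and $z$ lie in one interval $[jR,(j+1)R]$, with $y$ at its left end or $z$ at its right end, and $\psi$ has a break at that end. So the differences $\alpha-\beta$ of supergradients $\alpha\in\partial\psi(z)$, $\beta\in\partial\psi(y)$ cover $[-4C,0]$.

Take $\xi\in\partial\varphi(z-y)$ and choose $\alpha-\beta=-2C-\xi$. Maximizing over the other old rents replaces $G_l$ by $\varphi(z-y)$. The resulting concave function of $(y,z)$ has the supergradient $(\xi+\alpha-\beta+2C)(-1,1)=0$, so our point is a maximizer. All old rents lie in $[y,z]\subset[0,\tau]$. On each pass the maximum is $\varphi(z-y)$ plus a linear function. This gives $q^{l+1}$ breakpoints in $(0,qR)$ and completes the induction.

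Add to $G_h$ a multiple of $r''-r'$ large enough to make $\varphi$ increasing. Then $\Psi=\varphi$ on $[0,R]$. If $m$ is odd, add a row with zero supply. Give each row a private column with a large demand, and add this demand to its supply, so that all supplies become positive. There are now at most $4qh+m\le n$ columns; split columns to obtain exactly $n$. Finally, replace infinite prices by large finite ones. None of these last changes affects $\Psi$ on $[0,R]$. ∎

We can now state the main result.

**Theorem 5.** *For all data and all permitted choices, the method of differential rents ends after at most*
$$1+F(m-2,n-1)\le mn\binom{m+n-3}{m-2}^{1/2}$$
*cycles. The maximum $k(m,n)$ over all data and choices has the following properties.*

*1) For fixed $h\ge1$ and $n\to\infty$,*
$$k(2h+1,n)\sim F(2h-1,n-1)\sim\frac{2n^h}{h!}.$$

*2) For fixed $h\ge1$ and $n\to\infty$, with an absolute constant $c'>0$,*
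$$\bigl(c'h^{-5}-o(1)\bigr)\frac{(n/2)^h}{h!}\le k(2h,n)\le(2+o(1))\frac{(n/2)^h}{h!}.$$

*3) If $m\to\infty$ and $n/m\to\infty$, then*
$$\Bigl((e-o(1))\frac nm\Bigr)^{\lfloor m/2\rfloor}\le k(m,n)\le\Bigl((e+o(1))\frac nm\Bigr)^{m/2}.$$

*4) For $m=n$ the bound $1+F$ is attained, and $k(n,n)=2^n-1$.*

*The estimates 1)–3) for $k(m,n)$ also hold for $k(n+1,m-1)$.*

*Proof.* The first bound is Theorem 1. The product of the two binomial coefficients in a term of $F(a,b)$ is at most $\binom{a+b}a$. So their minimum is at most its square root, which gives the second bound.

1) Use the first binomial coefficient for $i\le h-1$ and the second for $i\ge h$. This gives
$$F(2h-1,b)\le2\sum_{i=0}^{h-1}\binom{b+i+1}{i+1}\sim\frac{2b^h}{h!}.$$
For $h\ge2$ the lower bound follows from Theorem 2 and Lemma 4. For $h=1$, a single row with a large supply takes all $b$ columns, moves to $\theta$, and gives them to $\sigma$. Thus $\ell(1,b)\ge2b+1$.

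2) In $F(2h-2,b)$ the terms with $i\ne h-1$ total $O(b^{h-1})$. Those with $i=h-1$ total at most
$$2\sum_{j\le b/2}\binom{h-1+j}{h-1}\sim\frac{2(b/2)^h}{h!}.$$
For the lower bound put $w=\lfloor(n-1)/h\rfloor$ and start from $\ell(0,w)=w$, which settles $h=1$. For $h\ge2$, Theorem 3 with $r=h-1$ and $\beta=rw$ gives
$$\ell(2h-2,n-1)\ge c\,h^{-5}w(ew/2)^{h-1}.$$
Now use $(e/h)^h\ge1/h!$ and Lemma 4.

3) The upper bound follows from $\binom{a+b}a\le(e(a+b)/a)^a$ with $a=m-2$, since $mn=m^2\cdot(n/m)$.

For the lower bound put $h=\lfloor m/2\rfloor$ and $w=\lfloor(n-1)/h\rfloor$, and fix $r$. For large $m$, write $h-1$ as a sum of at most $h/r$ numbers $r'\in\{r,r+1\}$. Starting from $\ell(0,w)=w$, apply Theorem 3 for each of them with $\beta=r'w$. This is allowed because $w\to\infty$. We obtain
$$k(m,n)\ge w(ew/2)^{h-1}\bigl(c(r+1)^{-5}\bigr)^{h/r}.$$
Take the $h$-th root, use $w/2\sim n/m$, and then let $r\to\infty$.

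4) Grouping the terms of $F$ by $l=i+j$ gives
$$F(n-2,n-1)\le\sum_{l=0}^{2n-3}2^{\min(l,\,2n-3-l)}=2^n-2 .$$
For the lower bound we use a doubling step like those of [2, 3]. To a play with totals $M,A$, add a row $\rho$ with supply $A+1$ and a column $\gamma$ with demand $M+2$. Perform the play with its columns ending on $\rho$ and its rows on $\gamma$. Move $\rho$ to $\gamma$, then $\gamma$ to $\sigma$, then $\rho$ to $\theta$. Perform the play again, with its columns starting on $\rho$ and its rows on $\gamma$. The margins of $\rho$ and $\gamma$ stay at least $1$. Hence $\ell(a+1,b+1)\ge2\ell(a,b)+3$. From $\ell(0,1)=1$ we get $\ell(n-2,n-1)\ge2^n-3$, and Lemma 4 applies.

The last assertion follows from the symmetry of $F$ and $\ell$. ∎

Theorem 5 leaves undetermined the exact leading constant for even $m\ge4$, and the exponential rate when $n/m$ tends to a finite positive limit other than $1$.

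**Example.** Take rows $S,\rho,T$ with supplies $4,2,1$, columns $\kappa,\gamma,Z$ with demands $1,2,4$, and zero prices. Place the initial circles in row $T$. The doubling step gives the run in Table 1.

Table 1

| Cycle | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| New circle | none | $\rho\kappa$ | $\rho\gamma$ | $S\gamma$ | $\rho Z$ | $S\kappa$ | $SZ$ |
| Deficient rows | $T$ | $T$ | $\rho,T$ | $T$ | $\rho,T$ | $\rho,T$ | none |
| Total delivery | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

The run has $7=1+F(1,2)$ cycles, the greatest number possible on a $3\times3$ table.

**References**

1. A. L. Brudno, Lur'e's method of differential rents for determining the optimum transportation plan, *Dokl. Akad. Nauk SSSR* **131**, No. 6, 1238–1241 (1960).
2. N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Programming* **5**, 255–266 (1973).
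3. Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935.
4. M. L. Balinski, A. Russakoff, Faces of dual transportation polyhedra, *Math. Programming Study* **22**, 1–8 (1984).
5. É. Tardos, A strongly polynomial minimum cost circulation algorithm, *Combinatorica* **5**, 247–255 (1985).
6. J. B. Orlin, A faster strongly polynomial minimum cost flow algorithm, *Operations Research* **41**, 338–350 (1993).
7. W. H. Cunningham, A network simplex method, *Math. Programming* **11**, 105–116 (1976).
8. T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, C. Rösner, Smoothed analysis of the successive shortest path algorithm, arXiv:1501.05493.
9. R. Seidel, The upper bound theorem for polytopes: an easy proof of its asymptotic version, *Computational Geometry* **5**, 115–116 (1995).
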